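# Byzantine-Robust Federated Learning with Sharp Statistical Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical error of the Byzantine-robust protocols of Zhu et al. (2023) exceeds their lower bound by a logarithmic covering factor, and they ask whether it can be removed. We show that the answer depends on convexity. For strongly convex and convex risks, adding Gaussian noise to filtered gradient descent removes the factor. This holds for every condition number and every Byzantine fraction below $1/2$. For non-convex risks, the factor is necessary for every protocol with polynomially many gradient evaluations, and we give a protocol that matches this bound. An iterated logarithm remains even with unlimited computation.

## 1 Introduction

In federated learning (FL), a master machine trains a model in $\mathbb R^d$ using $m$ workers that each keep $n$ samples locally. A fraction $\epsilon$ of the workers may be Byzantine, so the master has to combine their messages with a robust estimator.

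Yin et al. (2018) analyzed coordinate-wise estimators for this task. The closest work to ours, Zhu et al. (2023), uses spectral estimators instead. If the gradient covariance has spectral norm at most $\sigma^2$, their Theorem 3.2 gives, with probability $1-\delta$, the statistical error
$$
O\left(\frac{\sigma}{1-C\epsilon}\sqrt{\frac{\epsilon}{n}+\frac{d\log(1+nmDL)+\log(1/\delta)}{mn}}\right) \tag{1}
$$
for strongly convex, convex and non-convex risks. Here $D$ is the diameter of the parameter space and $L$ is the smoothness. Their Theorem C.1 gives the lower bound $\Omega(\sigma\sqrt{\epsilon/n+d/(mn)})$.

The logarithm comes from data reuse. The iterates depend on the samples, and an adversary who reads the samples can steer toward points where they are misleading. A union bound over the parameter space protects against this, at the price seen in (1). Moreover, (1) covers only small $\epsilon$, and their protocol with breakdown point $1/2$ loses a further factor $\sqrt d$ in the sampling term. This leaves the following question:

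> *For which risks is the logarithm avoidable, and can an efficient protocol avoid it for every $\epsilon<1/2$?*

**Our Contribution.** We determine the rate up to constants for protocols with polynomially many rounds; see Table 1.

For convex risks, we remove the logarithm and reach breakdown point $1/2$ (Theorem 3.1). The master adds one Gaussian vector per round. The number of rounds keeps the same order, and only the population risk needs to be smooth.

For non-convex risks, we prove that the logarithm is real (Theorem 3.2). It takes the scale-free form $\log\Lambda$, where
$$
\Lambda=3+\frac{LG\,mn}{\sigma^2d}
$$
and $G$ bounds the initial excess risk. Without any limit on computation, $\log\log\Lambda$ is still unavoidable (Theorem 3.3).

| Result | Risk | Statistical rate | Breakdown point |
|---|---|---|---|
| Filtering (Zhu et al.) | all | $\widetilde O(\sqrt{\epsilon/n+d^2/(mn)})$ | $1/2$ |
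| Bucketing (Zhu et al.) | all | $O(\sqrt{\epsilon/n+d\log(1+nmDL)/(mn)})$ | undetermined |
| **Algorithm 1** | (strongly) convex | $O(\sqrt{\epsilon/n+d/(mn)})$ | $1/2$ |
| Lower bound (Zhu et al.) | strongly convex | $\Omega(\sqrt{\epsilon/n+d/(mn)})$ | |
| **Algorithm 2** | non-convex | $O(\sqrt{\epsilon/n+d\log\Lambda/(mn)})$ | $1/2$ |
| **Theorem 3.2**, $\Lambda^{O(1)}$ evaluations | non-convex | $\Omega(\sqrt{d\log\Lambda/(mn)})$ | |
| **Theorem 3.3**, any estimator | non-convex | $\Omega(\sqrt{d\log\log\Lambda/(mn)})$ | |

*Table 1: Rates for $\sigma=1$, constant $\delta$, and $\epsilon$ bounded away from the breakdown point. The non-convex rows measure the gradient norm.*

Appendix A discusses related work and the sources of our techniques.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(x,r)$ for a closed ball, and $\Pi$ for projection onto the parameter space $\mathcal W$. The letters $c,C$ denote positive universal constants. Put $N=mn$, $\gamma=1-2\epsilon>0$, and
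$$
\Delta_u=\sigma\sqrt{\frac{\epsilon}{\gamma n}+\frac{u}{mn}}.
$$

**FL Pipeline.** The $N$ samples are i.i.d. from $p^\star$. The loss $f(\cdot;z)$ is differentiable, the risk is $F=\mathbb E f(\cdot;z)$, and $\nabla F=\mathbb E\nabla f(\cdot;z)$. Let $F_i$ be the average loss of worker $i$. In each round the master broadcasts a point $w$, and honest workers return $\nabla F_i(w)$. Every round uses the same samples.

**Threat Model.** In each round the adversary replaces up to $\epsilon m$ messages, and it may pick different workers each time. It knows all samples, the protocol and the entire past. It cannot predict random numbers that the master has not yet drawn.

**Defense objective.** We measure the distance to the minimizer for strongly convex risks, the excess risk for convex risks, and the gradient norm otherwise. The master knows $\epsilon$ and the constants in the assumptions below.

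## 3 Byzantine-Robust Federated Learning Protocols

### 3.1 Description of the FL Protocols

Both protocols aggregate with the Filtering subroutine of Appendix B and use no bucketing. The constants $C_0$ and $C_1$ are fixed in Appendices B and D.

**Algorithm 1 (Noisy filtered descent).** *Input:* $w_0\in\mathcal W$, number of rounds $T$, ridge weight $\nu\ge0$, curvature $\mu>0$.

1. Set $\eta=1/(L+\nu)$, $\kappa=(L+\nu)/\mu$ and $s^2=C_1\kappa\sigma^2/(\gamma^2N)$.
2. For $t=0,\dots,T-1$, broadcast $w_t$ and filter the replies to obtain $g_t$. Then draw $\zeta_t\sim\mathcal N(0,I)$ and set
$$w_{t+1}=\Pi\big(w_t-\eta(g_t+\nu(w_t-w_0)+s\zeta_t)\big).$$
3. Output $\hat w=\sum_t\pi_tw_{t+1}$, where $\pi_t\propto(1-\frac1{2\kappa})^{T-1-t}$ and $\sum_t\pi_t=1$.

**Algorithm 2 (Filtered descent with random queries).** *Input:* $w_0$.

1. Set $t_1=(d+1)\log\Lambda+\log(1/\delta)$ and $h=C_0\Delta_{d+t_1}$.
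2. For $t=0,\dots,\lfloor\Lambda\rfloor-1$, broadcast a uniform point $x_t\in\mathbb B(w_t,h/L)$ and filter the replies to obtain $g_t$. If $\|g_t\|\le4h$, stop and output $\hat w=x_t$. Otherwise set $w_{t+1}=w_t-\frac hL\,g_t/\|g_t\|$.

### 3.2 Theoretical Analysis for the FL Protocols

**Assumption 1 (Smoothness of $F$).** The gradient $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Bounded covariance).** $\|\mathsf{Cov}(\nabla f(w;z))\|\le\sigma^2$ for all $w\in\mathcal W$.

**Assumption 3.** One of the following holds.

- (a) $F$ is $\lambda$-strongly convex, and $\mathcal W$ is convex and compact with diameter at most $D$.
- (b) $F$ is convex, and $\mathcal W$ is as in (a).
- (c) $\mathcal W=\mathbb R^d$ and $F(w_0)-\inf F\le G$.

In (a) and (b), $w^*$ denotes a minimizer of $F$ over $\mathcal W$. It may lie on the boundary. Individual losses need not be smooth or convex.

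**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1/2)$, and put $\Delta=\Delta_{d+\log(1/\delta)}$. Against any adversary, each statement below holds with probability at least $1-\delta$.*

*(a) Under Assumption 3(a), run Algorithm 1 with $\nu=0$, $\mu=\lambda$ and $T\ge2\kappa$. If $\gamma m\ge C(d+\log(T/\delta))$, then*
$$\|\hat w-w^*\|\le e^{-T/(4\kappa)}\|w_0-w^*\|+\frac{C\Delta}{\lambda}.$$

*(b) Under Assumption 3(b), run Algorithm 1 with $\nu=\mu=\Delta/D$ and $T=\lceil2+2LD/\Delta\rceil$. If $\gamma m\ge C(d+\log(T/\delta))$, then*
$$F(\hat w)-F(w^*)\le CD\Delta.$$

*(c) Under Assumption 3(c), if $\gamma m\ge C(d\log\Lambda+\log(1/\delta))$, then Algorithm 2 stops within $\Lambda$ rounds and*
$$\|\nabla F(\hat w)\|\le C\Delta_{d\log\Lambda+\log(1/\delta)}.$$

The proof is in Appendix D. The statistical errors in (a) and (b) do not involve $L$. For fixed $\epsilon<1/2$ and constant $\delta$, part (a) matches the lower bound of Zhu et al. Their quadratic losses, rescaled to curvature of order $\Delta/D$, also match (b).

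A condition on $m$ is implicit in (1) too. Its proof uses the bucketing estimator at confidence $\delta(1+nmDL)^{-d}$, which takes order $d\log(1+nmDL)$ buckets and hence at least that many workers.

The idea behind (a) and (b) is to compare the iterates with those of noisy descent on $F$ itself, which do not depend on the data. Contraction makes the protocol forget old errors, and the noise masks recent ones. The iterates are therefore almost as unlikely to hit a misleading point as a point chosen in advance.

### 3.3 Limits for Non-Convex Risks

The next two results hold with no Byzantine workers. In both, $\Lambda_0$ is a universal constant. An *evaluation* at $w$ returns the values and gradients of all $N$ sample losses at $w$. One FL round uses one evaluation, and local updates use one for each point visited.

**Theorem 3.2.** *Let $A\ge1$ be an integer, and suppose $d\ge35A$, $\Lambda\ge\Lambda_0$ and $N\ge\log\Lambda$. Consider any randomized protocol that accesses the losses through at most $\Lambda^A$ evaluations. There is an instance satisfying Assumptions 1, 2 and 3(c) on which, with probability at least $3/4$, the output and every evaluated point satisfy*
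$$\|\nabla F(w)\|\ge c\sigma\sqrt{\frac{d\log\Lambda}{A\,mn}}.$$

**Theorem 3.3.** *Suppose $\Lambda\ge\Lambda_0$ and $N\ge\log\log\Lambda$. Consider any estimator $\hat w$ that is given the $N$ sample loss functions in full. There is an instance satisfying Assumptions 1, 2 and 3(c), with $F$ convex, on which, with probability at least $1/4$,*
$$\|\nabla F(\hat w)\|\ge c\sigma\sqrt{\frac{d\log\log\Lambda}{mn}}.$$

The proofs are in Appendix C. For constant $A$, Theorem 3.2 matches the sampling term in Theorem 3.1(c). The term $\sigma\sqrt{\epsilon/n}$ is already forced by the quadratic losses of Zhu et al., when $G$ is large enough to admit them. Since Theorem 3.2 covers every evaluated point, it also applies to their best-iterate criterion.

Zhu et al. assume that each individual loss is $L$-smooth. The losses in Theorem 3.2 are $4NL$-smooth. Applying it with $L/(4N)$ in place of $L$ therefore gives the same statement under their assumption, with $\Lambda$ replaced by $\Lambda'=3+LG/(4\sigma^2d)$. The two logarithms have the same order whenever $\Lambda'\ge N^{\Omega(1)}$.

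## 4 Conclusion

The covering logarithm can be removed from the distance and excess-risk guarantees for convex risks, up to breakdown point $1/2$. It cannot be removed from the non-convex guarantee using polynomially many evaluations.

Two questions remain open. With unlimited computation, where between $\log\log\Lambda$ and $\log\Lambda$ is the correct factor for the gradient norm? And can the same guarantees be obtained with nearly linear work per round? Our aggregator takes polynomial time.

# Supplementary Material

## A Related Work

**Robust Mean Estimation.** We use the filter of Diakonikolas et al. (2017). Diakonikolas, Kane and Pensia (2020) proved stability with sub-Gaussian rates, losing a logarithm unless the data are bucketed. Oliveira, Rico and Thompson (2026) removed that loss. Lemma B.1 is a known statement of this kind. We include a short proof that uses the minimax step of the former paper and the Gaussian rounding of Depersin and Lecué (2022). Lemma B.2 tightens the filter analysis of Zhu, Jiao and Steinhardt (2022). Its dependence on $1-2\epsilon$ was obtained earlier with sum-of-squares by Chen, Sridharan and Steurer (2024).

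**Noise and Data Reuse.** Adding noise to limit overfitting is a central idea of adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). The coupling in Lemma D.1 comes from privacy amplification by iteration and shifted composition (Feldman et al., 2018; Altschuler and Talwar, 2022; Altschuler and Chewi, 2023). Here the size of the perturbation itself depends on how much the iterates have overfit. Lemma D.2 resolves this feedback.

**Lower Bounds for Stationary Points.** Hidden descending paths appear in Vavasis (1993) and Bubeck and Mikulincer (2020). Rarely informative samples appear in Arjevani et al. (2019), where each sample is used a limited number of times. We combine these devices in many blocks of fixed dimension and allow samples to be reused. Foster et al. (2019) study logarithmic dependence on smoothness under a bound on the trace of the covariance.

### A.1 Comparison with Existing Robust Protocols

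**Comparison with Gao et al. (2025).** For $n=1$, they obtain excess risk $\widetilde O(D\sigma(\sqrt\epsilon+\sqrt{d\log(1/\delta)/m}))$ assuming only that $F$ is smooth. Their argument uses a net and retains its logarithm. Theorem 3.1(b) removes it and makes the confidence term additive.

**Comparison with methods using fresh samples.** Alistarh et al. (2018) and Karimireddy et al. (2021) need no covering argument because each round has independent gradients. The same holds for the sharp heavy-tailed rates of Zhang et al. (2026), which have no adversary. In our setting, splitting the samples across $T$ rounds would multiply the error by $\sqrt T$.

## B Robust Estimation Subroutine

### B.1 Algorithm Description

**Filtering$(x_1,\dots,x_m;\xi)$.** Start with weights $c_i=1/m$, and repeat the following steps.

1. Compute the mean $\bar x$ and covariance $\Sigma$ under the normalized weights. If $\|\Sigma\|\le\xi$, return $\bar x$.
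2. Let $v$ be a top unit eigenvector of $\Sigma$, and put $\tau_i=\langle v,x_i-\bar x\rangle^2$. Multiply each $c_i$ by $1-\tau_i/\max_{j:c_j>0}\tau_j$. If all weights vanish, return $0$.

Each pass zeroes a weight, so there are at most $m$ passes. The protocols use $\xi=4K\sigma^2/(\gamma n)$, with $K$ from Lemma B.1.

### B.2 Guarantees

**Lemma B.1.** *There is a universal $K\ge1$ with the following property. Let $x_1,\dots,x_m$ be i.i.d. with mean zero and covariance at most $I$. Let $t\ge0$ and $\rho=(d+t)/m$. With probability at least $1-e^{-t}$, some $b\in[0,1]^m$ satisfies*
$$
\frac1m\sum_i(1-b_i)\le K\rho,\qquad \frac1m\sum_ib_ix_ix_i^\top\preceq KI,\qquad\Big\|\frac1m\sum_ib_ix_i\Big\|\le K\sqrt\rho .
$$

*Proof.* We use Talagrand's inequality (Boucheron et al., 2013, Chapter 12). Let $Z$ be the largest deviation of an empirical mean from its expectation, over a class of functions bounded by $B$ with variance at most $V$. Then, with probability at least $1-e^{-t-1}$,
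$$Z\le C\big(\mathbb EZ+\sqrt{V(t+1)/m}+B(t+1)/m\big).$$
For the class $\{\varphi(\langle v,\cdot\rangle):\|v\|\le1\}$ with $\varphi(0)=0$, symmetrization and contraction give $\mathbb EZ\le C\,\mathrm{Lip}(\varphi)\sqrt{d/m}$.

Take first $\varphi(u)=\min(u^2,1/\rho)$. It has Lipschitz constant $2/\sqrt\rho$, mean at most $1$, and $B=V=1/\rho$. Take next $\varphi=\mathrm{clip}$, the truncation to $[-\rho^{-1/2},\rho^{-1/2}]$. It has Lipschitz constant $1$, $B=\rho^{-1/2}$ and $V=1$. Since $|u-\mathrm{clip}(u)|\le\sqrt\rho\,u^2$, its mean is at most $\sqrt\rho$. Hence, with probability at least $1-e^{-t}$, for all $\|v\|\le1$,
$$
\frac1m\sum_i\min(\langle v,x_i\rangle^2,1/\rho)\le C,\qquad\frac1m\sum_i\mathrm{clip}\langle v,x_i\rangle\le C\sqrt\rho. \tag{2}
$$

Let $M\succeq0$ have trace one, and let $g\sim\mathcal N(0,M)$. Then
$$\mathbb E_g\min(\langle g,x\rangle^2,1/\rho)\ge0.3\min(x^\top Mx,1/\rho).$$
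Apply (2) to $v=g/\max(1,\|g\|)$ and use $\mathbb E\max(1,\|g\|^2)\le2$. This gives $\frac1m\sum_i\min(x_i^\top Mx_i,1/\rho)\le C$ for every such $M$. By the minimax theorem,
$$
\min_{b\in[0,1]^m}\max_M\frac1m\sum_i\Big[b_ix_i^\top Mx_i+\frac{1-b_i}{\rho}\Big]\le C,
$$
which proves the first two claims. The third follows from them, from (2), and from
$$b_iu\le\mathrm{clip}(u)+(1-b_i)\rho^{-1/2}+\sqrt\rho\,b_iu^2$$
with $u=\langle v,x_i\rangle$. ∎

**Lemma B.2.** *Let $b\in[0,1]^m$ have average $1-\alpha$, where $\alpha<1/2$, and let $\bar x_b$ be the $b$-weighted mean of the points. Suppose that*
$$\frac1m\sum_ib_i(x_i-\bar x_b)(x_i-\bar x_b)^\top\preceq\varsigma^2I\quad\text{and}\quad\xi\ge\frac{2\varsigma^2}{1-2\alpha}.$$
*Then Filtering returns a point within $3\sqrt{\alpha\xi}$ of $\bar x_b$.*

*Proof.* We use the following consequence of the law of total variance. Split a measure on $\mathbb R$ with normalized variance $V$ into parts of masses $P$ and $Q$. If the mean of the first part differs from the overall mean by $\beta$, then
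$$P\beta^2\le QV. \tag{3}$$

Split each weight $c_i$ into a good part $b_ic_i$ and a bad part $(1-b_i)c_i$, with totals $P$ and $Q$. We claim that $P-Q\ge1-2\alpha$ throughout. Equality holds initially.

Consider a pass, and let $V>\xi$ be the variance along $v$. The good part has unnormalized variance at most $\varsigma^2$ about its own mean, and $\varsigma^2\le(P-Q)V/2$. By (3),
$$
\sum_ib_ic_i\tau_i\le\varsigma^2+QV\le\tfrac12(P+Q)V=\tfrac12\sum_ic_i\tau_i .
$$
So the pass removes no more good weight than bad weight, which proves the claim.

At termination $Q\le\alpha$, so $Q/P\le\alpha/(1-\alpha)\le2\alpha$. By (3), the output is within $\sqrt{2\alpha\xi}$ of the mean of the remaining good weight.

Now split the initial good weight into its remaining and removed parts. Their masses are at least $1-2\alpha$ and at most $\alpha$, and the normalized variance in any direction is at most $2\varsigma^2$. By (3), the mean of the remaining good weight is within $\sqrt{\alpha\xi}$ of $\bar x_b$. ∎

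Let $\mathcal E(w)$ be the supremum of $\|g-\nabla F(w)\|$ over all outputs $g$ of Filtering that arise from changing at most $\epsilon m$ of the vectors $\nabla F_i(w)$. It depends only on $w$ and the samples.

**Proposition B.3.** *There are universal $c_0\le1\le C_0$ such that, if $d\le c_0\gamma m$, then for every fixed $w\in\mathcal W$ and $0\le t\le c_0\gamma m$,*
$$\mathbb P\big(\mathcal E(w)>C_0\Delta_{d+t}\big)\le e^{-t}.$$

*Proof.* Take $c_0=1/(8K)$, and apply Lemma B.1 to the vectors $\sqrt n(\nabla F_i(w)-\nabla F(w))/\sigma$. Given any corruption, reset $b_i$ to zero at the corrupted indices. Then $\alpha\le\epsilon+K\rho\le\epsilon+\gamma/4$, so Lemma B.2 applies with $\varsigma^2=K\sigma^2/n$. Cauchy–Schwarz on the reset weights gives
$$\|\bar x_b-\nabla F(w)\|\le2(K\sqrt\rho+\sqrt{K\epsilon})\,\sigma/\sqrt n.$$
Thus $\mathcal E(w)^2\le C\sigma^2(\epsilon+\rho)/(\gamma n)$. Finally, for $0\le\rho\le\gamma$,
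$$\rho/\gamma=\rho+2\epsilon\rho/\gamma\le\rho+2\epsilon, \tag{4}$$
which gives the stated form. ∎

## C Lower Bounds

In both proofs we take $w_0=0$ and draw the instance at random. By averaging, a probability bound for the random instance holds for some fixed instance. We take $\Lambda_0$ large enough for the numerical inequalities used below.

### C.1 Proof of Theorem 3.2

The instance is a sum of independent blocks. Each block hides a thin descending tube that is interrupted by $J$ flat rooms. In each room, only a rare kind of sample points to the next piece of tube. Some room is likely to have no such sample, and the protocol then has to search blindly.

**Construction of one block.** Put
$$p=34A,\quad J=\lfloor\Lambda^{1/8}\rfloor,\quad R=1/J,\quad r=R^2,\quad Y=2J+2,\quad q=\frac{\log J}{4N}\le\frac12.$$
A block has coordinates $(x,y)\in\mathbb R^p\times\mathbb R$. Set $b_0=0$. Independently for $j=1,\dots,J$, draw $a_j$ uniformly from $\mathbb B(0,1)$ and then $b_j$ uniformly from $\mathbb B(a_j,R)$.

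Let $\phi$ equal $1$ on $[0,1]$, equal $\cos^2(\pi(u-1)/2)$ at $u\in[1,2]$, and equal $0$ on $[2,\infty)$. Then $\phi'=-\pi\sqrt{\phi(1-\phi)}$. Define the bump $\beta_{c,\rho}(x)=\phi(\|x-c\|/\rho)$. For $y$ in an integer interval $[i,i+1]$, write $\omega=\phi(1+y-i)$.

Define $\chi(x,y)$ in phases.

- *Start*, $y\le1$: $\chi=1$.
- *Closing $j$*, $y\in[2j+1,2j+2]$ with $0\le j\le J$: $\chi=\omega\beta_{a_j,2R}+(1-\omega)\beta_{b_j,r}$. For $j=0$, the first bump is replaced by $1$.
- *Travel $j$*, $y\in[2j,2j+1]$ with $1\le j\le J$: $\chi=\beta_{c,\rho}$, where $c=\omega b_{j-1}+(1-\omega)a_j$ and $\rho=\omega r+2(1-\omega)R$.
- *End*, $y\ge Y$: $\chi=\beta_{b_J,r}$.

Let $S(y)=y$ for $y\le Y$, and extend $S$ by $S'(y)=\phi(1+y-Y)$. Let $\mathrm{hub}(x)$ equal $\|x\|^2/(2r)$ for $\|x\|\le r$ and $\|x\|-r/2$ otherwise. Put
$$
V=y-2S(y)\chi,\qquad\psi_j=\mathrm{hub}(x-b_j)\,\beta_{a_j,4R}(x)\,\phi(|2y-4j-3|).
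$$
A sample for the block consists of independent Bernoulli$(q)$ bits $z_1,\dots,z_J$, and its loss is
$$
u(x,y;z)=V+10^{-3}\,\mathrm{hub}(x)+\frac1{100q}\sum_{j=1}^Jz_j\psi_j .
$$
Write $\bar u=\mathbb E_zu$.

**Lemma C.1.** *The following hold for every choice of the points $a_j,b_j$.*

1. *$\bar u(0)-\inf\bar u\le5J$.*
2. *$\bar u$ is $CJ^5$-smooth, and each $u(\cdot;z)$ is $CJ^5/q$-smooth.*
3. *$\|\mathsf{Cov}(\nabla u)\|\le1/q$ everywhere.*
4. *$\|\nabla\bar u\|\ge10^{-3}$, unless $y\ge Y$ and $\|x-b_J\|<2r$.*

*Proof.* We have $\bar u(0)=0$ and $\bar u\ge V\ge-2(Y+1)$, which proves claim 1.

The phases join in a $C^1$ way because $\omega'$ vanishes at their endpoints. Within each phase, the first and second derivatives of $\chi$ have norms at most $C/r$ and $C/r^2$. Also $|S|\le Y+1$ wherever $\chi$ is not constant. Hence $V$ is $CJ/r^2$-smooth.

The $\psi_j$ are $C/r$-smooth, and they are nonzero on disjoint open intervals of $y$. On the support of $\psi_j$ we have $\mathrm{hub}(x-b_j)\le9R$, so
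$$\|\nabla\psi_j\|\le1+9R\Big(\frac{\pi}{8R}+\pi\Big)\le5.$$
This proves claims 2 and 3. It also shows that $\|\nabla\bar u-\nabla V\|\le0.051$. For claim 4, it therefore suffices in each case to show $\|\nabla V\|\ge0.1$ or to bound $\nabla\bar u$ directly.

*Start and end.* At the start, $\partial_yV=-1$. At the end, $\partial_yV=1$ whenever $\|x-b_J\|\ge2r$.

*Travel.* If $\|x-c\|>2\rho$, then $\partial_yV=1$. Otherwise consider the vector
$$v=\big(c'+\rho'(x-c)/\rho,\ 1\big),$$
where primes denote derivatives in $y$. Its norm is at most $1+\frac\pi2(2+5R)\le5$. The quantity $(x-c)/\rho$ has zero derivative along $v$, so $\langle\nabla V,v\rangle=1-2\chi$. This gives $\|\nabla V\|\ge0.1$ unless $\chi\in(1/4,3/4)$. In that remaining case $|\phi'|\ge1$, so $\|\nabla_xV\|\ge2y/\rho\ge1$.

*Closing $j\ge1$.* If $\|x-b_j\|\le r$, both bumps equal $1$. If $\|x-a_j\|\ge4R$, both equal $0$. In either case $|\partial_yV|=1$.

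Otherwise, differentiate along $v=((x-b_j)/\|x-b_j\|,0)$. The bump at $b_j$ is non-increasing along $v$. So is the bump at $a_j$: its gradient is nonzero only where $\|x-a_j\|\ge2R$, and there $\langle x-a_j,x-b_j\rangle>0$. Thus $\partial_vV\ge0$. Also $\partial_v\psi_j=1$, and the other $\psi_i$ vanish. Hence $\partial_v\bar u\ge10^{-2}-10^{-3}$.

*Closing $0$.* If $\|x\|\le r$, then $\partial_yV=-1$. Otherwise $V$ is non-decreasing along $(x/\|x\|,0)$, and the term $10^{-3}\mathrm{hub}(x)$ has derivative $10^{-3}$ in that direction. ∎

**The full instance.** Take $B=\lfloor d/(p+1)\rfloor\ge d/(70A)$ blocks on disjoint coordinates, with independent points and bits. Put $\vartheta=\sigma\sqrt q$ and $l=G/(5JB\vartheta)$, and define
$$
f(w;z)=\vartheta l\sum_{k=1}^Bu_k\big(w^{(k)}/l;\,z^{(k)}\big).
$$
The gradient covariance is block diagonal, so Lemma C.1 gives Assumptions 2 and 3(c). The smoothness of $F$ is at most
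$$
\frac{CJ^5\vartheta}{l}\le\frac{CJ^6(\log J)\,\sigma^2d}{NG}\le L,
$$
because $J^8\le\Lambda$. In the same way, each loss is $L/q$-smooth, and $L/q\le4NL$.

**Hiding the end of a block.** Fix a block. Call stage $j$ *blind* if $z_j=0$ in all $N$ samples. The stages are blind independently, each with probability $(1-q)^N\ge J^{-1/2}$. So a blind stage exists except with probability $e^{-\sqrt J}\le1/16$.

Condition on all sample bits, and let $j$ be the first blind stage. Condition also on the other blocks, the protocol's randomness, and $a_1,b_1,\dots,b_{j-1},a_j$. Let $\mathcal H$ be the closed set of $(x,y)$ for which at least one of the following holds:

- $\|x-b_i\|\le2r$ for some $i\ge j$;
- $\|x-a_i\|\le8R$ for some $i>j$;
- $y$ lies in travel phase $i$ for some $i>j$, and $\|x-c\|\le2\rho$.

For a fixed point $(x,y)$, the first two events have total probability at most $J(2R)^p+J(8R)^p$. For the third, there are two cases.

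- If $1-\omega\ge R$, then $\rho\le3(1-\omega)R$. Given $b_{i-1}$, the point $a_i$ must fall in a specified ball of radius $6R$.
- If $1-\omega<R$, then $\rho\le3r$. Given $a_{i-1}$ and $a_i$, the point $b_{i-1}$ must fall in a specified ball of radius $12r$.

Both cases have probability at most $(12R)^p$. Therefore
$$
\mathbb P\big((x,y)\in\mathcal H\big)\le3J(12R)^p\le J^{-p/2}\le\Lambda^{-2A}. \tag{5}
$$

Define *truncated* losses by three changes: delete the bump at $b_j$ in closing phase $j$, set $\chi=0$ afterwards, and delete every $\psi_i$ with $i\ge j$. The truncated losses are determined by the variables we conditioned on. Since stage $j$ is blind, they agree with the actual sample losses on the open complement of $\mathcal H$.

Run the protocol on the truncated losses. Its evaluated points and output form a fixed list of at most $\Lambda^A+1$ points. By (5), with probability at least $15/16$, none of them has its rescaled block coordinates in $\mathcal H$. On that event, induction over the evaluations shows that the actual run is identical.

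The exceptional set in claim 4 lies in $\mathcal H$. So the protocol reaches it in this block with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ it is never reached in at least half of the blocks. Every evaluated point and the output then satisfy
$$
\|\nabla F(w)\|^2\ge10^{-6}\,\frac B2\,\sigma^2q\ge c\,\frac{\sigma^2d\log\Lambda}{AN}.\qquad∎
$$

### C.2 Proof of Theorem 3.3

**Construction of one coordinate.** Put $k=\lfloor\frac12\log\Lambda\rfloor$ and $q=(\log k)/(2N)\le1/2$. Consider a binary tree of depth $k$. Its root has the interval $[0,1]$, and the children of a node $v$ have the two outer thirds of its interval $I_v$.

The instance designates one child of each internal node by an independent fair bit. Following designated children from $v$ leads to a leaf. Let $\varrho_v$ be the continuous function that equals $-1$ to the left of that leaf's interval, equals $+1$ to its right, and is linear on it.

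A sample consists of a Bernoulli$(q)$ bit $y$ and a fair bit $z_v$ for each internal node, all independent. We define functions $g_v$ on $I_v$ recursively. At a leaf, $g_v=\varrho_v$. At an internal node, let $t_v$ equal the children's functions on the outer thirds and fall linearly from $+1$ to $-1$ on the middle third. Then:

- if $z_v=0$, set $g_v=t_v$;
- if $z_v=1$, set $g_v=t_v$ on the designated child's interval and $g_v=2\varrho_v-\mathbb E_zt_v$ on the rest of $I_v$.

By induction, $g_v$ is continuous, equals $-1$ and $+1$ at the left and right endpoints, and satisfies $\mathbb E_zg_v=\varrho_v$ and $|g_v|\le3$. Extend $g_{\rm root}$ to $\mathbb R$ by these endpoint values.

**The full instance.** Put $\vartheta=\sigma\sqrt q/3$ and $l=G/(d\vartheta)$. In each coordinate, let the loss vanish at $0$ and have derivative $\vartheta(y/q)\,g_{\rm root}(\cdot/l)$. Sum $d$ independent copies.

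The covariance is diagonal, with entries at most $9\vartheta^2/q=\sigma^2$. Each coordinate of $\nabla F$ has the form $\vartheta\varrho_{\rm root}(\cdot/l)$. So $F$ is convex, its initial excess risk is at most $G$, and its smoothness is $2\cdot3^kd\vartheta^2/G\le L$.

**Indistinguishability.** Fix a coordinate. Call a node *blind* if $z_v=0$ in every sample with $y=1$. By Chebyshev's inequality, at most $\log k$ samples have $y=1$, except with probability $2/\log k$. Given that event, each internal node on the designated path from the root is blind independently with probability at least $2^{-\log k}\ge k^{-0.7}$. So this path contains a blind node with probability at least $0.9$.

Flip the designated child of the first blind node $v$ on the path. This changes no sample loss, for two reasons. First, $g_v=t_v$ in every sample with $y=1$, and $t_v$ does not depend on the flipped bit. Second, each ancestor copies its designated child's function, and its values elsewhere do not depend on that child's subtree.

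The flip is a measure-preserving involution, and it moves the designated leaf to a disjoint interval. Hence the rescaled coordinate of $\hat w$ lies in the designated leaf's interval with probability at most $0.55$. Outside that interval, the corresponding coordinate of $\nabla F$ has absolute value $\vartheta$.

The expected fraction of missed coordinates is thus at least $0.45$. So at least $d/4$ coordinates are missed with probability at least $(0.45-0.25)/0.75>1/4$. In that case
$$\|\nabla F(\hat w)\|^2\ge\frac{d\vartheta^2}{4}\ge c\,\frac{\sigma^2d\log\log\Lambda}{N}.\qquad∎$$

## D Proof of Theorem 3.1

We treat (a) and (b) together. Let $H(w)=F(w)+\frac\nu2\|w-w_0\|^2$, which is $\mu$-strongly convex and $1/\eta$-smooth. The map $\Psi(w)=w-\eta\nabla H(w)$ is then $(1-1/\kappa)$-Lipschitz. With $e_t=g_t-\nabla F(w_t)$, Algorithm 1 reads
$$
w_{t+1}=\Pi\big(\Psi(w_t)-\eta e_t-\eta s\zeta_t\big). \tag{6}
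$$
Let $\mathcal F_t$ be generated by the data $\mathcal D$, the adversary's randomness, and $\zeta_0,\dots,\zeta_{t-1}$. Then $w_t$ and $e_t$ are $\mathcal F_t$-measurable, while $\zeta_t$ is independent of $\mathcal F_t$.

Set
$$
a=\frac{C_0^2\sigma^2}{N},\qquad u_0=\frac{\epsilon m}{\gamma}+d,\qquad t_\star=c_0\gamma m,\qquad\theta=\frac{c_0\gamma^2}{4a}.
$$
Choose $C_1=96C_0^2/c_0$, so that $s^2=24\kappa/\theta$. Proposition B.3 says that
$$
\mathbb P\big(\mathcal E(w)^2>a(u_0+t)\big)\le e^{-t}\qquad(0\le t\le t_\star). \tag{7}
$$

Call round $t$ *exceptional* if $\mathcal E(w_t)^2>a(u_0+t_\star)$. We analyze the process in which $e_t$ is set to zero from the first exceptional round onward. If this process has no exceptional round, it coincides with the real protocol. It satisfies (6) and
$$\|e_t\|^2\le\bar{\mathcal E}(w_t)^2,\qquad\text{where }\bar{\mathcal E}(w)^2=\min\{\mathcal E(w)^2,\ a(u_0+t_\star)\}.$$

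Define the *ideal chain* by $y_0=w_0$ and $y_{t+1}=\Pi(\Psi(y_t)-\eta s\zeta_t)$. It is independent of $\mathcal D$. Let $M_0=1$ and $M_t=\max_{i<t}\mathbb Ee^{\theta\|e_i\|^2}$.

**Lemma D.1.** *For every $t$ and every measurable $\Phi\ge0$,*
$$\mathbb E\,\Phi(\mathcal D,w_t)\le\big(\mathbb E\,\Phi(\mathcal D,y_t)^2\big)^{1/2}M_t^{1/4}.$$

*Proof.* Let $\ell=\lceil\kappa\rceil$ and $t_0=\max(t-\ell,0)$. Define $x_0=w_0$ and
$$x_{i+1}=\Pi\big(\Psi(x_i)-\eta s(\zeta_i+v_i)\big),$$
where $v_i=0$ for $i<t_0$ and
$$
v_i=\frac1s\left(e_i+\frac{\Psi(x_i)-\Psi(w_i)}{\eta(t-i)}\right)\qquad(t_0\le i<t).
$$
For $i\ge t_0$, the arguments of $\Pi$ that define $x_{i+1}$ and $w_{i+1}$ differ by $(1-\frac1{t-i})(\Psi(x_i)-\Psi(w_i))$. Hence $x_t=w_t$, and
$$\|x_i-w_i\|\le\frac{t-i}{\ell}\,r\quad(t_0\le i\le t),\qquad r=\|x_{t_0}-w_{t_0}\|.$$
When $t_0=0$ we have $r=0$, so the bound holds in that case too. Consequently $\|v_i\|\le(\|e_i\|+r/(\eta\ell))/s$.

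Contraction before time $t_0$ gives
$$
\frac r{\eta\ell}\le\sum_{i<t_0}\frac1\kappa\Big(1-\frac1\kappa\Big)^{t_0-1-i}\|e_i\|,
$$
and these coefficients sum to at most $1$. By Jensen's inequality,
$$
U:=\sum_{i<t}\|v_i\|^2\le\frac{4\ell}{s^2}\sum_{i<t}\omega_i\|e_i\|^2\le\frac\theta3\sum_{i<t}\omega_i\|e_i\|^2,
$$
for deterministic weights $\omega_i\ge0$ with sum at most $1$. A second use of Jensen's inequality gives $\mathbb Ee^{3U}\le M_t$.

Put $X=\sum_{i<t}\langle v_i,\zeta_i\rangle$ and $Z=e^{-X-U/2}$. Each $v_i$ is $\mathcal F_i$-measurable. Under the probability measure $Z\,d\mathbb P$, the vectors $\zeta_i+v_i$ are therefore independent standard Gaussians, independent of $\mathcal D$, and $\mathcal D$ keeps its law. Since $x_t=w_t$,
$$\mathbb E[Z\,\Phi(\mathcal D,w_t)^2]=\mathbb E\,\Phi(\mathcal D,y_t)^2.$$
Also $\mathbb Ee^{2X-2U}=1$, so Cauchy–Schwarz gives
$$\mathbb EZ^{-1}=\mathbb E\big[e^{X-U}e^{3U/2}\big]\le M_t^{1/2}.$$
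Applying Cauchy–Schwarz to $\Phi=(\Phi Z^{1/2})\,Z^{-1/2}$ finishes the proof. ∎

**Lemma D.2.** *For all $t$, we have $M_t\le M:=2e^{2\theta au_0}$. The probability that any of the $T$ rounds is exceptional is at most $\delta/2$.*

*Proof.* For fixed $w$, the tail bound (7) holds for $\bar{\mathcal E}(w)$ at every $t\ge0$. Since $\theta a\le1/4$, it follows that $\mathbb Ee^{2\theta\bar{\mathcal E}(w)^2}\le M$. The same bound holds at $y_t$, by independence. Lemma D.1 with $\Phi=e^{\theta\bar{\mathcal E}^2}$ gives
$$\mathbb Ee^{\theta\|e_t\|^2}\le M^{1/2}M_t^{1/4}.$$
The first claim follows by induction on $t$.

Next, $\theta au_0\le\frac{c_0}4(\gamma\epsilon m+d)\le t_\star/2$. Apply Lemma D.1 to the indicator of an exceptional round. By (7), each round is exceptional with probability at most
$$e^{-t_\star/2}M^{1/4}\le2e^{-t_\star/4}.$$
A union bound and the assumption $\gamma m\ge C\log(T/\delta)$ prove the second claim. ∎

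**Convergence analysis for the regularized risk.** Let $w^\circ$ minimize $H$ over $\mathcal W$. Put $r_t=\|w_t-w^\circ\|$ and $p_t=\Pi\Psi(w_t)$. Smoothness, strong convexity and the optimality condition for the projection in (6) give
$$
H(w_{t+1})-H(w^\circ)\le\frac{r_t^2-r_{t+1}^2}{2\eta}-\frac\mu2r_t^2+\langle e_t+s\zeta_t,\,w^\circ-w_{t+1}\rangle .
$$
We have $\|w_{t+1}-p_t\|\le\eta\|e_t+s\zeta_t\|$. Since $w^\circ=\Pi\Psi(w^\circ)$, we also have $\|p_t-w^\circ\|\le r_t$. Use $\|e_t\|r_t\le\frac\mu8r_t^2+\frac2\mu\|e_t\|^2$ and $\eta\le1/\mu$. With $\varrho=1-\frac1{2\kappa}$, we obtain
$$
H(w_{t+1})-H(w^\circ)\le\frac{\varrho r_t^2-r_{t+1}^2}{2\eta}+\frac4\mu\|e_t\|^2+2\eta s^2\|\zeta_t\|^2+\Big[s\langle\zeta_t,w^\circ-p_t\rangle-\frac\mu8r_t^2\Big]. \tag{8}
$$

Average (8) with the weights $\pi_t$. Since $T\ge2\kappa$, we have $\sum_{j<T}\varrho^j\ge\kappa$, and so $\pi_t\le1/\kappa$. The first term telescopes to at most $\frac\mu2e^{-T/(2\kappa)}r_0^2$. Each of the following bounds fails with probability at most $\delta/6$.

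- By Jensen's inequality, Lemma D.2 and Markov's inequality,
$$\sum_t\pi_t\|e_t\|^2\le2au_0+\log(12/\delta)/\theta.$$
- In the same way, from $\mathbb Ee^{\|\zeta_t\|^2/4}=2^{d/2}$,
$$\sum_t\pi_t\|\zeta_t\|^2\le2d+4\log(6/\delta).$$
- The weighted sum of the bracketed terms in (8) is at most $\log(6/\delta)/\beta$, where $\beta=\mu\kappa/(4s^2)$. Indeed, $\pi_t\le1/\kappa$ implies that the exponential of $\beta\pi_t$ times the $t$-th bracket has conditional mean at most $1$ given $\mathcal F_t$.

Now $\eta s^2=24/(\mu\theta)$ and $1/\beta=96/(\mu\theta)$. We have $au_0\le C\Delta^2$, and two applications of (4) give $(d+\log(1/\delta))/\theta\le C\Delta^2$. By convexity and Lemma D.2, with probability at least $1-\delta$ the real protocol satisfies
$$
H(\hat w)-H(w^\circ)\le\frac\mu2e^{-T/(2\kappa)}\|w_0-w^\circ\|^2+\frac{C\Delta^2}{\mu}. \tag{9}
$$

**Convergence analysis for strongly convex risks.** Here $H=F$ and $w^\circ=w^*$. Combining (9) with $\frac\lambda2\|\hat w-w^*\|^2\le F(\hat w)-F(w^*)$ proves (a).

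**Convergence analysis for convex risks.** Here $\mu=\nu=\Delta/D$ and $T=\lceil2\kappa\rceil$. By (9),
$$F(\hat w)-F(w^*)\le H(\hat w)-H(w^\circ)+\frac{\nu D^2}{2}\le CD\Delta,$$
which proves (b).

**Convergence analysis for non-convex risks.** Let $T=\lfloor\Lambda\rfloor$. Every point broadcast by Algorithm 2 lies in $\mathbb B(w_0,Th/L)$. Given the data and the past, the density of $x_t$ is at most $T^d$ times the uniform density on that ball. Proposition B.3 and Fubini's theorem give
$$
\mathbb P\big(\mathcal E(x_t)>h\text{ in some executed round}\big)\le T\cdot T^de^{-t_1}\le\delta .
$$
Outside this event, $\|g_t-\nabla F(w_t)\|\le2h$ in every round. If round $t$ does not stop, then $\|g_t\|>4h$, and smoothness gives
$$
F(w_{t+1})\le F(w_t)-\frac hL(\|g_t\|-2h)+\frac{h^2}{2L}\le F(w_t)-\frac{h^2}L .
$$
Since $h^2\ge\sigma^2d/N$, there are at most $LG/h^2\le\Lambda-3$ such rounds. The algorithm therefore stops within $T$ rounds, and its output satisfies
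$$\|\nabla F(\hat w)\|\le5h\le C\Delta_{d\log\Lambda+\log(1/\delta)}.$$
This proves (c). ∎
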